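# A ballot theorem for eigenvalue-counting staircases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how likely it is that the counting function of the circular β-ensemble of size $N$ never rises above its mean along an arc holding $L$ eigenvalues on average. For every fixed $\beta>0$ we prove that this probability is asymptotic to $\sqrt{2/\beta}/(\pi L)$ as $L\to\infty$ with $L/N\to0$. The same holds for the Sine$_\beta$ process. In this limit, the probability that the deviation stays below a fixed height $y\ge0$ is asymptotic to $U_\beta(y)/L$. The function $U_\beta$ is not explicit for $y>0$, but we determine its exponential growth rate. It follows that the Laplace transform of the maximal deviation is of order $1/L$ precisely beyond the termination point predicted by Fyodorov and Le Doussal. We also show that the displacements of the eigenvalues from a lattice asymptotically set records at least twice as often as independent variables do.

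---

How long can a fluctuating quantity stay on one side of its mean? For independent or exchangeable steps the answer comes from the ballot theorems [1], and it governs first-passage times, idle periods of queues and the statistics of records [2]. For strongly correlated steps even the decay exponent can be hard to find, and the amplitude is seldom known [3–5]. The levels of a random matrix are an extreme case, because the variance of their number in an interval grows only logarithmically. Fix $\beta>0$ and draw the phases $\theta_1,\dots,\theta_N$ from the circular β-ensemble (CβE), whose density is proportional to
$$\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta. \tag{1}$$

Let $\mathcal N_{\theta_A}(\theta)$ count the phases in $(\theta_A,\theta]$. An arc of length $\ell$ holds $L=N\ell/2\pi$ of them on average. Fyodorov and Le Doussal [6] studied the largest excess of this staircase over its mean,
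$$\delta\mathcal N_m=\max_{\theta_A\le\theta\le\theta_A+\ell}\Big\{\mathcal N_{\theta_A}(\theta)-\frac{N(\theta-\theta_A)}{2\pi}\Big\}. \tag{2}$$
We will use the constants
$$s=2\pi\sqrt{\beta/2},\qquad \kappa=\frac2s=\frac1\pi\sqrt{\frac2\beta},\qquad a_n=\kappa\Big(\log n-\frac34\log\log n\Big).$$
The prediction of [6] for $\mathbb E\,e^{-st\,\delta\mathcal N_m}$ has leading factor $L^{-2t+t^2}$. Its amplitude vanishes at $t=1$, the *termination point*, where the formula ceases to apply. Larger $t$ probes the rare samples in which $\delta\mathcal N_m$ is of order one instead of $\log L$. Since the centered staircase begins by descending, $\delta\mathcal N_m$ even has an atom at zero. In this Letter we find the weight of that atom and the asymptotic law near it.

To state the results, we say *mesoscopic limit* for any limit with $L\to\infty$ and $L/N\to0$. We allow $N=\infty$, meaning the Sine$_\beta$ process of unit density [8] on an interval of length $L$. We also unfold the spectrum to unit density and view it from a typical eigenvalue, that is, under the Palm law. The points are then $0=x_0<x_1<\cdots$. We call $n$ a *record* if $x_n-n>x_k-k$ for all $0\le k<n$.

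**Theorem.** *Fix $\beta>0$. Statements (i)–(iv) hold in the mesoscopic limit, with $n$ in place of $L$ in (iv).*

*(i) Ballot theorem.*
$$\mathbb P(\delta\mathcal N_m=0)\sim\sqrt{\frac2\beta}\;\frac1{\pi L}. \tag{3}$$

*(ii) Barrier at a fixed height. There is a nondecreasing log-concave function $F:\mathbb R\to[0,\infty)$, depending only on $\beta$, such that for each $y\ge0$*
$$L\,\mathbb P(\delta\mathcal N_m\le y)\to U_\beta(y)=\kappa+\int_{(y-1)_+}^{y}F(u)\,du. \tag{4}$$
*It satisfies*
$$\int_{-\infty}^0F=\kappa,\qquad F(y)\ge2e^{sy}\ \ (y\ge0),\qquad \lim_{y\to\infty}\frac{\log F(y)}y=s. \tag{5}$$

*(iii) Termination point. For each $t>0$,*
$$L\,\mathbb E\,e^{-st\,\delta\mathcal N_m}\to st\int_0^\infty e^{-sty}\,U_\beta(y)\,dy, \tag{6}$$
*and the limit is finite if and only if $t>1$.*

*(iv) Records. The probability that $n$ is a record is asymptotic to $F(0)/n$, where $2\le F(0)<\infty$.*

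*(v) Macroscopic arcs. For fixed $\ell\in(0,2\pi)$ the limit $c^{(\beta)}_\ell=\lim_{N\to\infty}s(\mathbb E\,\delta\mathcal N_m-a_N)$ exists and is concave in $\ell$. Wherever it is differentiable,*
$$N\,\mathbb P(\delta\mathcal N_m=0)\to\sqrt{2/\beta}\;\partial_\ell c^{(\beta)}_\ell. \tag{7}$$

The event in (3) constrains every eigenvalue from the first one on, so one would expect its amplitude to depend on microscopic details. The amplitude is nevertheless elementary, and equals $1/\pi$ for $\beta=2$. We have no closed form for $F$. The constant $c_\ell^{(\beta)}$ in (7) is the one left undetermined in Eq. (4) of [6].

Much is known about *typical* values of the maximum. Chhaibi, Madaule and Najnudel proved tightness for the unpinned field on the whole circle [9]. Paquette and Zeitouni proved convergence in law and described the landscape of high peaks [10]; their theorem is our main input. The random shift in that theorem was recently identified with critical multiplicative chaos [11]. For Sine$_\beta$, Holcomb and Paquette found the leading order of the maximum [12]. These results do not address events of probability $1/L$.

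Beyond the termination point, the behavior $L^{-1+o(1)}$ and its logarithmic corrections were studied nonrigorously for Gaussian models by Cao, Fyodorov and Le Doussal [7]. The link between persistence and the expected maximum is classical [1]. It was developed for general stationary increments by Aurzada, Guillotin-Plantard and Pène [4], following Molchan [3]. Here their upper bound loses a logarithm, and their lower bounds do not apply, because the expected maximum is slowly varying.

We begin with the exact form of that link. The gaps $x_{k+1}-x_k$ form a stationary reversible sequence of mean one. For $n<N$ put
$$S_k=k-x_k,\quad M_n=\max_{1\le k\le n}S_k,\quad F_n(y)=\mathbb P(M_n\le y),\quad \mu(n)=\mathbb E\,(M_n)_+,$$
with $\mu(0)=0$. Dependence on $N$ is implicit, and a superscript $\infty$ refers to Sine$_\beta$. We have $M_n=S_1+(M'_{n-1})_+$, where $M'$ is built from the shifted gaps. Thus $\mathbb EM_n=\mu(n-1)$, and
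$$\mu(n)-\mu(n-1)=\mathbb E\,(-M_n)_+=\int_{-\infty}^0F_n. \tag{8}$$
In particular $\mu$ is concave.

Now take $L=n-y$ with $y\ge0$. The event $\delta\mathcal N_m\le y$ says that, for every $k\le n$, the $k$-th point after the start of the arc is at distance at least $k-y$ from it. If the arc starts at $u\in(0,x_1)$, this condition reads $u\le y-M_n$. Palm inversion therefore gives
$$\mathbb P(\delta\mathcal N_m\le y)=\mathbb E\min\{x_1,(y-M_n)_+\}=\int_{-\infty}^yF_n-\int_0^{(y-1)_+}F_{n-1}. \tag{9}$$
The last step uses $\min\{x_1,u_+\}=u_+-(u-x_1)_+$ and $M_n+x_1=1+(M'_{n-1})_+$.

By (8) and (9), the atom at zero for $L=n$ is exactly $\mu(n)-\mu(n-1)$. The leading order of $\mu$ does not determine this increment. We need the expansion
$$\mu(n)=a_n+\gamma_*+o(1),\qquad n\to\infty,\quad n/N\to0, \tag{10}$$
with a constant $\gamma_*=\gamma_*(\beta)$. It is proved in Sections II and III of the Supplementary Material. For $\alpha>1$, concavity gives
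$$\frac{\mu(\lceil\alpha n\rceil)-\mu(n)}{\lceil\alpha n\rceil-n}\le\mu(n)-\mu(n-1)\le\frac{\mu(n)-\mu(\lfloor n/\alpha\rfloor)}{n-\lfloor n/\alpha\rfloor}. \tag{11}$$
The unknown constant cancels, and both numerators tend to $\kappa\log\alpha$. Letting $\alpha\downarrow1$ proves (3) for integer $L$. Monotonicity in $L$ gives the general case.

For positive barriers we use two properties of the ordered eigenvalues. Their density is log-concave, as exploited in [13], and it is totally positive. Total positivity makes $F_n(y)/F_n(0)$ monotone in $n$; a related monotone limit constructs the cluster law of the planar free field [14]. We then split the barrier into a near part and a far part. We show that lowering the far part by $b$ costs a factor close to $e^{-sb}$, and this locates the termination point.

In conclusion, the lower edge of the distribution of $\delta\mathcal N_m$ has weight of order $1/L$, with no logarithmic correction, and its atom is explicit. Two questions remain open here. First, in view of [11] we expect that $c_\ell^{(\beta)}$ is, up to an additive constant, the mean logarithm of the critical chaos mass of the arc. Second, we conjecture that the staircase of the Riemann zeros near height $T$ stays below its mean for $L$ spacings with probability asymptotic to $1/(\pi L)$, throughout $1\ll L\ll\log T$.

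---

# SUPPLEMENTARY MATERIAL

We prove (10) and parts (ii)–(v) of the Theorem. The constants $c,C>0$ depend only on $\beta$ and may change from line to line.

## I. Convexity and positivity for the ordered eigenvalues

For finite $N$ extend the points by $x_{k+N}=x_k+N$. The density of $(x_1,\dots,x_{N-1})$ is proportional to $\Delta(0,x_1,\dots,x_{N-1})$, where
$$\Delta(x_0,\dots,x_{N-1})=\prod_{j<k}\psi(x_k-x_j),\qquad \psi(r)=\sin^\beta(\pi r/N)\,\mathbf 1_{0<r<N}.$$
The unfolded CβE converges to Sine$_\beta$ [8]. All these processes are simple and stationary with intensity one, so their Palm laws converge too.

**Lemma 1.** *For $0<k<N<\infty$, the density of $x_k$ at $r$ is at most $Cr^\beta$.*

*Proof.* Let $X_N(z)=\prod_j(1-ze^{-i\theta_j})$ and $Z_N=\Gamma(1+\beta N/2)/\Gamma(1+\beta/2)^N$. The density is at most the pair correlation function, which equals
$$\frac{N-1}{N}\frac{Z_{N-2}}{Z_N}\Big|2\sin\frac{\pi r}N\Big|^\beta\,\mathbb E\,\big|X_{N-2}(1)X_{N-2}(e^{2\pi ir/N})\big|^\beta.$$
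We have $Z_{N-2}/Z_N\le CN^{-\beta}$. The moment formula of [17] gives
$$\mathbb E|X_N(1)|^{2\beta}=\prod_{j=0}^{N-1}\frac{\Gamma(1+j\beta/2)\,\Gamma(1+2\beta+j\beta/2)}{\Gamma(1+\beta+j\beta/2)^2}\le CN^{2\beta}.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

For a barrier $\mathbf b\in(\mathbb R\cup\{\infty\})^n$ let $\mathcal F(\mathbf b)=\mathbb P(S_k\le b_k,\ 1\le k\le n)$. By Lemma 1 the limiting variables $S_k$ have no atoms. Hence $\mathcal F(\mathbf b)\to\mathcal F^\infty(\mathbf b)$ as $N\to\infty$ with $n$ fixed.

**Lemma 2.** *For $n<N\le\infty$ the function $\mathcal F$ is log-concave. Moreover, for every $u\ge0$,*
$$\mathcal F(\mathbf b)\,\mathcal F(\mathbf b'+u)\le\mathcal F(\mathbf b\vee\mathbf b')\,\mathcal F((\mathbf b\wedge\mathbf b')+u). \tag{12}$$

*Proof.* It suffices to treat finite $N$. Since $\psi$ is log-concave, so is $\Delta$. The first claim follows from Prékopa's theorem that marginals preserve log-concavity [18].

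Log-concavity of $\psi$ also gives $\Delta(x)\Delta(x')\le\Delta(x\wedge x')\Delta(x\vee x')$. By translation invariance, with a normalization independent of $\mathbf b$ and $u$,
$$\mathcal F(\mathbf b+u)\propto\int\Delta(u,x_1,\dots,x_{N-1})\prod_{k\le n}\mathbf 1_{x_k\ge k-b_k}\,dx.$$
The four functions theorem [19] states that nonnegative functions with $f_1(x)f_2(x')\le f_3(x\wedge x')f_4(x\vee x')$ satisfy $\int\! f_1\int\! f_2\le\int\! f_3\int\! f_4$. Apply it to the four integrands in (12), with $x_0=0,u,0,u$ respectively. ∎

## II. Mean of the maximum over a macroscopic arc

**Heights.** Let $N<\infty$ and $h_k=S_k-N^{-1}\sum_{j=0}^{N-1}S_j$. This sequence is periodic, stationary and centered. Let $\omega$ be independent of it and uniform on $[0,1)$.

The points $k+\omega-h_k$, labelled by $k\in\mathbb Z$, form an unfolded CβE. Indeed, by stationarity their law is unchanged if $\omega$ is uniform on $[0,N)$, and they are then a uniform rotation of the Palm configuration. Their centered staircase is
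$$h(x)=\max\{k:\ k+\omega-h_k\le x\}+\omega-x.$$
It equals $h_k$ at the point labelled $k$ and decreases at unit speed between points. Its integral over the following gap is $\frac12[h_k^2-(h_{k+1}-1)^2]$, so its average over a period is $-\frac12$. Also $\delta\mathcal N_m=\max_{[0,L]}h-h(0)$.

Comparing jumps, slopes and averages gives $h(x)+\frac12=-\pi^{-1}\operatorname{Im}\log X_N(e^{2\pi ix/N})$. The Killip–Nenciu model [20], in the form of [10, Eq. (1.7)] and [9, Eq. (2.4)], then reads
$$h(x)=\lfloor x+\phi(x/N)-\eta\rfloor-x+\eta,\qquad \phi(\sigma)=-\pi^{-1}\operatorname{Im}\log\Phi^*_{N-1}(e^{2\pi i\sigma}). \tag{13}$$
Here $\Phi^*_{N-1}$ is the reversed Szegő polynomial of the model, and $\eta$ is uniform on $[0,1)$ and independent of $\phi$. In particular $\phi(x/N)-1<h(x)\le\phi(x/N)$.

**The extremal landscape.** Fix an integer $K$. Cover $\mathbb T=\mathbb R/\mathbb Z$ by consecutive blocks of length $K/(N-1)$, with right endpoints $\sigma_j=jK/(N-1)$. The *profile* of block $j$ is
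$$f_j(r)=\phi\big(\sigma_j+r/(N-1)\big)-a_{N-1},\qquad -K\le r\le0,$$
and its *height* is $\max f_j$.

We use Theorems 1.4, 1.6 and 1.9 of [10], for the imaginary part. They provide a finite, nonzero, nonatomic random measure $\mathscr D$ on $\mathbb T$, rotation invariant in law, and deterministic measures $\mathfrak p_K$ on profiles. Neither depends on $N$. After multiplying $\mathscr D$ by a constant, their results read as follows.

**(PZ1)** The variables $\max\phi-a_N$ are tight, and $\mathbb P(\max\phi-a_N\le y)\to\mathbb E\exp(-e^{-sy}\mathscr D(\mathbb T))$.

**(PZ2)** Fix $A,\varepsilon>0$, and take $K$ and then $N$ large enough. One can couple $\phi$ with a Poisson process of random intensity $\mathscr D\otimes\mathfrak p_K$ so that the following holds with probability at least $1-\varepsilon$. The blocks and the Poisson points with height in $[-A,A]$ are in bijection, and their positions, heights and functions $e^{2\pi f}$ differ by at most $\varepsilon$, uniformly.

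Compare the probabilities of having no height above $y$ in these two statements. Since $\nu\mapsto\mathbb Ee^{-\nu\mathscr D(\mathbb T)}$ is continuous and strictly decreasing, we obtain
$$\mathfrak p_K(y\le\max f\le A)\to e^{-sy}\qquad(K\to\infty,\text{ then }A\to\infty). \tag{14}$$

Write $H_n=\max_{1\le k\le n}h_k$, so that $\mathbb EH_n=\mu(n-1)$.

**Lemma 3.** *For $y\ge0$ we have $\mathbb P(\max_k|h_k|>a_N+y)\le Ce^{-cy}$. For fixed $\tau>0$, the variables $H_n-a_N$ with $\tau N\le n\le N$ are uniformly integrable.*

*Proof.* Cyclic symmetry gives
$$\mathbb P(H_N\in dy)=N\,\mathbb P(h_0\in dy,\ h_k\le h_0\text{ for all }k).$$
The right side is a marginal of a log-concave density restricted to a convex cone. Thus $H_N$ has a log-concave density. By (PZ1), $H_N-a_N$ is tight, and a tight family of log-concave laws has uniformly exponential tails. Reversing the gaps maps $(h_k)$ to $(-h_{-k})$, which proves the first claim. This also bounds the upper tail of $H_n$.

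For the lower tail, cover a period by $q=\lceil1/\tau\rceil$ runs of $n$ labels. Tightness gives a constant $A$ with
$$\mathbb P(H_n\le a_N-A)\le1-\frac1{2q},\qquad \mathbb P(H_n\le a_N+A)\ge1-\frac1{4q}.$$
The distribution function of $H_n$ is log-concave. It therefore decays exponentially below $a_N-A$, uniformly in $N$. ∎

**Proposition 4.** *For $0<\tau<1$ there is a constant $\gamma(\tau)$ such that $\mathbb E\max_{[0,\tau N]}h-a_N\to\gamma(\tau)$. Also $\mu(n)-a_N\to\gamma(\tau)$ when $n=\tau N+O(1)$.*

*Proof.* If $h_k>y$ for some $k$ with $0<k+\omega-y\le L$, then $h>y$ just to the left of $k+\omega-y$. Conversely, suppose $h(x)>y$ with $x\in[0,L]$. The least $k$ with $k+\omega-y>x$ then satisfies $h_k>y$ and $0<k+\omega-y\le L+1$. Conditioning on $\omega$ gives the stochastic ordering
$$H_{\lfloor L\rfloor}\preceq\max_{[0,L]}h\preceq H_{\lceil L\rceil+1}.$$
By concavity, $\mu(n)-\mu(n-1)\le(a_N+C)/n$. Hence the two assertions are equivalent. Lemma 3 also shows that $\max_{[0,\tau N]}h-a_N$ is uniformly integrable.

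Let $\bar H_N$ be the average over $\eta$ of $\max_{[0,\tau N]}h-a_{N-1}$. These variables are uniformly integrable too. It suffices to couple $\bar H_N$ and $\bar H_{N'}$, for all large $N,N'$, so that they are close with high probability.

The position $x$ with coordinate $r$ in block $j$ is congruent modulo one to $p=\sigma_j+r+r/(N-1)$. By (13),
$$\bar H_N=\int_0^1\Big(\eta+\max_{j,r}\big[\lfloor p+f_j(r)-\eta\rfloor-p\big]\Big)d\eta, \tag{15}$$
where the maximum runs over the arc. We have shifted $\eta$ by $a_{N-1}$, which is allowed because the integrand has period one. The right side is nondecreasing in each of the two arrays $p+f_j(r)$ and $-p$. Adding a constant to either array adds that constant to the integral. It is therefore 1-Lipschitz in each array for the supremum norm.

Given $\varepsilon>0$, choose $A$ so that, with probability at least $1-\varepsilon$, all heights are below $A$ and $\max_{[0,\tau]}\phi>a_{N-1}-A+2$. On this event only the blocks with height in $[-A,A]$ matter in (15), and each $f_j$ may be replaced by $f_j\vee(-A)$.

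Next choose $\delta>0$ so that, for all large $K$, with probability at least $1-\varepsilon$ no Poisson point of such height is within $\delta$ of $0$ or $\tau$. This is possible by (14), because $\mathscr D$ has no atoms.

Finally apply (PZ2) to $N$ and $N'$, with the same Poisson process and a sufficiently small error. The Lipschitz bound gives $|\bar H_N-\bar H_{N'}|\le\varepsilon$ outside probability $C\varepsilon$. ∎

**Proof of (v).** Since $\mathbb Eh(0)=-\frac12$, we have $c_\ell^{(\beta)}=s[\gamma(\ell/2\pi)+\frac12]$. The function $\gamma$ is concave because $\mu$ is. Wherever $\gamma$ is differentiable, (11) gives $N[\mu(n)-\mu(n-1)]\to\gamma'(\tau)$ for $n=\tau N+O(1)$. Together with (9) and monotonicity in $L$, this is (7). ∎

## III. Comparison of circles of different sizes

**Proposition 5.** *For $n\le N/10$, the walks $S$ and $S^\infty$ can be coupled so that*
$$\max_{k\le n}|S_k-S_k^\infty|\le\frac nN\,G+G',\qquad \mathbb Ee^{G^2/C}\le2,\qquad \mathbb EG'\le CN^{-c}, \tag{16}$$
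*where $G,G'\ge0$.*

The operator coupling of [16] covers far fewer points than we need. We instead drive two Dyson Brownian motions with partly the same noise and homogenize their difference, an idea taken from [15].

*Proof.* It suffices to prove (16) between the sizes $N$ and $2N$, for large $N$. Gluing the couplings along $N,2N,4N,\dots$ and summing the errors then proves the proposition. In this proof $t$ denotes time, and $Y\prec Y'$ means $Y\le(\log N)^CY'$.

**The dynamics.** Labels run over $\mathbb Z_{2N}$, and $d$ denotes the cyclic distance between two labels. Put
$$V(r)=\frac\pi{2N}\cot\frac{\pi r}{2N},\qquad e_m(r)=e^{i\pi mr/N},\qquad \hat f(m)=\frac1{2N}\sum_kf_ke_m(k),$$
and let $\Pi$ subtract the average of a vector. Take independent Brownian motions $W'_k$. Set $W_k=W_k'$ for $-N/2<k\le N/2$, and extend $W$ with period $N$. Consider
$$dz_k=\sum_{j\ne k}V(z_k-z_j)\,dt+\sqrt{2/\beta}\;d(\Pi W)_k,$$
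and the same equation for $z'$, driven by $W'$. Start from $z_k=k-h_k$ and $z'_k=k-h'_k$, using heights of sizes $N$ and $2N$ that are independent of the noise.

We have $V(r)+V(r+N)=(\pi/N)\cot(\pi r/N)$ and $V(N)=0$. Hence $z$ and $z'$ are circular Dyson Brownian motions of sizes $N$ and $2N$, seen from their centers of mass. Unique strong ordered solutions exist for every $\beta>0$ [21].

The law (1) is invariant even when collisions occur. Indeed, each symmetric trigonometric polynomial lies in a finite-dimensional space preserved by the generator, and its image under the generator has mean zero for (1). By symmetry under cyclic relabelling, each of $z,z'$ keeps its initial law.

For a pair of labels write $\nabla f=f_k-f_j$. Let $u=z-z'$. Since $V$ decreases between its poles, its difference quotient $B=B_{kj}\ge0$ satisfies
$$V(z_k-z_j)-V(z'_k-z'_j)=-B\,\nabla u.$$
Let $B^0=-V'(k-j)\asymp d^{-2}$ and $(\Lambda f)_k=\sum_{j\neq k}B^0\nabla f$. The eigenvalues of $\Lambda$ are
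$$\lambda_m=\frac{\pi^2}{2N^2}\,m(2N-m),\qquad 0\le m<2N.$$
Define a Gaussian process by $v(0)=0$ and $dv=-\Lambda v\,dt+\sqrt{2/\beta}\;\Pi\,d(W-W')$. The remainder $w=u-v$ has average zero and no noise:
$$\dot w_k=-\sum_{j\ne k}\big(B\nabla u-B^0\nabla v\big). \tag{17}$$
We show that, near the origin, $v$ is smooth and $w$ is nearly constant. Write $\langle Y\rangle=T^{-1}\int_0^T\mathbb EY(t)\,dt$ with $T=N^3$.

**Smoothness of $v$.** We claim that, uniformly in time,
$$\operatorname{Var}v_k\le C\log N\ \text{ for all }k,\qquad \operatorname{Var}(v_{k+1}-v_k)\le CN^{-2}\ \text{ for }|k|\le N/4. \tag{18}$$
The kernel of $\Pi e^{-t\Lambda}$ is $\mathcal K_t(j)=(2N)^{-1}\sum_{m\ne0}e^{-\lambda_mt}e_m(j)$. The first bound follows from Parseval's identity and $\sum_{m\ne0}(N\lambda_m)^{-1}\le C\log N$.

For the second, write
$$2N^2[\mathcal K_t(j+1)-\mathcal K_t(j)]=\sum_m\alpha(m)e_m(j),\qquad \alpha(m)=N(e^{i\pi m/N}-1)e^{-\lambda_mt}.$$
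With $\bar m=\min(m,2N-m)$, we have for real $m\in[0,2N]$
$$|\alpha(m)|\le C\bar m\,e^{-c\bar mt/N},\qquad |\alpha''(m)|\le C\,\frac{1+t}N\,e^{-c\bar mt/N}.$$
Use the first bound for the second differences of $\alpha$ centered at $\bar m\le1$, and the second bound for the others. The cyclic second differences then have total absolute value at most $Ce^{-ct/N}$. Two summations by parts give
$$|\mathcal K_t(j+1)-\mathcal K_t(j)|\le CN^{-2}e^{-ct/N}$$
when $j$ is at distance at least $N/4$ from $0$. The noise $W-W'$ vanishes on $|j|<N/2$, so Itô's isometry proves (18).

**Fourier modes of $w$.** For $1\le m\le N$ let $p_m=\sum_ke_m(z_k)$ and $q_m=p_m/(2\pi im)$. Define $q'_m$ likewise from $z'$. Put $\rho=1+\max_k|z_k-k|+\max_k|z'_k-k|$. Every fixed moment of $\rho$ is $\prec1$ by Lemma 3. Taylor expansion gives
$$|p_m|\le Cm\rho,\qquad \hat u(m)=q_m-q_m'+O(m\rho^2/N).$$
Apply Itô's formula, symmetrize the drift, and use
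$$(\zeta^m-\xi^m)\frac{\zeta+\xi}{\zeta-\xi}=\zeta^m+\xi^m+2\sum_{l=1}^{m-1}\zeta^l\xi^{m-l}.$$
The result is
$$dq_m=\Big[-\lambda_mq_m+\frac{i\pi}{4N^2}\sum_{l=1}^{m-1}p_lp_{m-l}+O\Big(\frac{m^2\rho}{N^2}\Big)\Big]dt+\frac{\sqrt{2/\beta}}{2N}\sum_ke_m(z_k)\,d(\Pi W)_k.$$
Thus $q_m-q'_m-\hat v(m)$ relaxes at rate $\lambda_m\ge cm/N$. It is forced by a drift $O(m^3\rho^2/N^2)$ and by a martingale whose quadratic variation has rate $O(m^2\rho^2/N^3)$. Duhamel's formula gives $\|\hat w(m,t)\|_{L^2}\prec e^{-ct/N}+m^2/N$. Using conjugation and periodicity for the other values of $m$, we get
$$\langle|\hat w(m)|^2\rangle\prec m^4/N^2,\qquad m\in\mathbb Z. \tag{19}$$

**The energy estimate.** Fix a smooth 2-periodic function $\chi$ with values in $[0,1]$. On $[-1,1]$, let it equal one on $[-\frac1{10},\frac1{10}]$ and vanish outside $[-\frac15,\frac15]$. Put
$$\chi_k=\chi(k/N),\qquad g_k=\chi_kw_k,\qquad \mathcal E=\sum B^0(\nabla g)^2.$$
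Sums involving $\nabla$ now run over unordered pairs. By (17), $\frac d{dt}\sum_kg_k^2=-2I$, where
$$I=\sum\nabla(\chi^2w)\,\big(B\nabla u-B^0\nabla v\big).$$
Hence $\langle I\rangle\le(2T)^{-1}\mathbb E\sum_kg_k(0)^2\prec N^{-2}$.

At a given time, let $\Omega$ be the event that $\rho$ and $\max|v_k|$ are at most $\log^2N$, and that $|v_{k+1}-v_k|\le(\log N)/N$ for $|k|\le N/4$. By Lemma 3 and (18), $\mathbb P(\Omega^c)\le e^{-c\log^2N}$.

Set $\vartheta=\min(1,\beta/2)$. By Lemma 1, inverse gaps have bounded moments of order $1+\vartheta$. The quantity $|B\nabla u|$ is at most twice the largest inverse gap of the two configurations. Hölder's inequality therefore shows that $\Omega^c$ contributes less than any power of $1/N$ to $\langle|I|\rangle$.

Work on $\Omega$ and set $D=\lceil\log^3N\rceil$. For $d>D$ we have $B=B^0(1+O(\rho/d))$. For pairs that meet the support of $\chi$, which are the only ones that contribute,
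$$|B\mathbf 1_{d>D}-B^0|\prec d^{-3},\qquad |\nabla v|+|\nabla\chi|\prec d/N,\qquad |w_k|+|w_j|\prec1. \tag{20}$$
Split $I=I_1+I_2+I_3$, where
$$I_1=\sum_{d>D}B\,\nabla(\chi^2w)\nabla w,\qquad I_2=\sum_{d\le D}B\,\nabla(\chi^2w)\nabla u,$$
$$I_3=\sum(B\mathbf 1_{d>D}-B^0)\,\nabla(\chi^2w)\nabla v.$$

*Long range.* We use the identity $\nabla(\chi^2w)\nabla w=(\nabla g)^2-(\nabla\chi)^2w_kw_j$. An increment of $g$ over a distance $d\le D$ is a difference of increments over the distances $3D$ and $3D-d$. Hence $\sum_{d>D}B(\nabla g)^2\ge cD^{-2}\mathcal E$.

Let $I_0=\sum_{d>D}B(\nabla\chi)^2w_kw_j$. By (20), up to an error $\prec1/N$,
$$I_0=\frac1{8N^2}\sum_{k,j}\Theta\Big(\frac kN,\frac jN\Big)w_kw_j,\qquad \Theta(r,r')=\frac{\pi^2(\chi(r)-\chi(r'))^2}{\sin^2(\pi(r-r')/2)}.$$
The function $\Theta$ is smooth and periodic. Expanding it in a Fourier series and using (19) gives $\langle|I_0|\mathbf 1_\Omega\rangle\prec1/N$. So far, $I_1\ge cD^{-2}\mathcal E-|I_0|$.

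*Short range.* Order a pair with $d\le D$ so that $\chi_k\ge\chi_j$. By (20),
$$|\nabla(\chi^2w)-\chi_k^2\nabla u|\le\epsilon\chi_k$$
for a deterministic $\epsilon\prec1/N$. The term of this pair in $I_2$ is therefore nonnegative unless $\chi_k|\nabla u|<\epsilon$. In that case it is at least $-\epsilon\chi_kB|\nabla u|$.

Let $r,r'$ be the distances between the two points of the pair in $z$ and in $z'$. Then
$$B|\nabla u|=|V(r)-V(r')|\le C|\nabla u|^\vartheta\min(r,r')^{-1-\vartheta}.$$
Since $\chi_k\le\chi_k^\vartheta$, every term is at least $-C\epsilon^{1+\vartheta}\min(r,r')^{-1-\vartheta}$. There are $2ND$ pairs, so Lemma 1 gives $\langle(-I_2)_+\mathbf 1_\Omega\rangle\prec N^{-\vartheta}$.

*The smooth part.* By (20) and Cauchy–Schwarz,
$$|I_3|\prec\sum d^{-3}\,\frac dN\Big(|\nabla g|+\frac dN\Big)\prec\sqrt{\mathcal E/N}+1/N.$$

Combining these estimates with the upper bound on $\langle I\rangle$ yields
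$$\langle\mathcal E\mathbf 1_\Omega\rangle\prec N^{-\vartheta}+\sqrt{\langle\mathcal E\mathbf 1_\Omega\rangle/N},$$
and hence $\langle\mathcal E\mathbf 1_\Omega\rangle\prec N^{-\vartheta}$.

**The coupling.** Since $\mathcal E=2N\sum_m\lambda_m|\hat g(m)|^2$, Cauchy–Schwarz gives $(\max g-\min g)^2\le C\mathcal E\log N$. Stop at an independent uniform time in $[0,T]$. Then $G'=\max g-\min g$ has mean $\prec N^{-\vartheta/2}$, the contribution of $\Omega^c$ again being negligible.

For $k\le n\le N/10$, the two walks differ by
$$|u_k-u_0|\le\frac nN\,G+G',\qquad G=\frac Nn\sum_{0\le j<n}|v_{j+1}-v_j|.$$
By (18) and Jensen's inequality, $\mathbb Ee^{G^2/C}\le2$. ∎

**Proof of (10).** Apply Propositions 4 and 5 with $N=qn$, for a fixed integer $q\ge10$. They give
$$\limsup_{n\to\infty}\big|\mu^\infty(n)-a_n-\kappa\log q-\gamma(1/q)\big|\le C/q.$$
Since $q$ is arbitrary, $\mu^\infty(n)-a_n$ converges. Proposition 5 also gives $\mu(n)-\mu^\infty(n)\to0$ in the mesoscopic limit. This proves (10), and with it (3). ∎

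## IV. Isolated peaks and near maxima

From now on limits are mesoscopic: $n\to\infty$ and $n/N\to0$. For a fixed integer $R\le n$ define
$$\mathcal F_n(y,y')=\mathbb P\big(S_k\le y\text{ for }1\le k\le R,\ \ S_k\le y'\text{ for }R<k\le n\big).$$

**Lemma 6.** *(a) For every sufficiently large $b$ there is an $R$ such that*
$$\liminf n\,\mathcal F_n(0,-b)\ge e^{-sb-Cb^{2/3}}.$$
*(b) For every sufficiently large $y$, $\liminf nF_n(y)\ge ce^{sy}$.*

*Proof.* Apply Proposition 5 twice to couple $S$ with the heights $h_k$ of a circle of size $20n$. The error $\Xi=\max_{0\le k\le2n}|S_k-(h_k-h_0)|$ satisfies
$$\mathbb P(\Xi>r)\le Ce^{-cr^2}+o(1) \tag{21}$$
for each $r>0$. Couple this circle in turn with the Poisson process of (PZ2).

Put $a=a_{20n-1}$ and $J=[\frac1{80},\frac3{80}]\subset\mathbb T$. This interval corresponds to the positions $[n/4,3n/4]$. Rotation invariance gives $\mathbb P(\mathscr D(J)>0)>0$.

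With $b$ or $y$ fixed, we choose $A$ large, the matching error smaller than $1/100$, and then $K$ large. We can thus make the probability of a failed matching, or of a height above $A$, as small as we wish.

(a) Put $b'=b+2b^{2/3}+2$. Consider the event that exactly one Poisson point has height in $[0,A]$, that it lies in $J$, and that its height is at least $b'$. By (14), its probability approaches
$$e^{-sb'}\,\mathbb E\big[\mathscr D(J)e^{-\mathscr D(\mathbb T)}\big].$$
For large $b$ this is much greater than the bound (21) at $r=b^{2/3}$. So, with probability at least $ce^{-sb'}$, this event occurs, the matching succeeds, no height exceeds $A$, and $\Xi\le b^{2/3}$.

In that case $\max h_k\ge a+b'-\frac32$, and all points with $h_k>a+\frac12$ lie in one block. A label equals the position plus $h_k-\omega$. These points therefore have labels in $[0,n)$ that differ by at most $R=K+\lceil A\rceil+1$.

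The maximizer $j$ of $S$ on $[0,2n]$ is one of these labels. It satisfies $S_{j+k}\le S_j$ for $k\le R$, and $S_{j+k}\le S_j-b$ for $R<k\le n$. For each fixed $j$ this event has probability $\mathcal F_n(0,-b)$. A union bound over $j\in[0,n)$ proves (a).

(b) Consider the event that no Poisson point has height in $[0,A]$, while at least $ce^{sy}$ points in $J$ have height in $[-y,0)$. Condition on $\mathscr D(\mathbb T)\le C$ and $\mathscr D(J)\ge1/C$. Then (14) shows that the probability of this event is bounded below, uniformly for large $y$. By (21) this remains true if we also require $\Xi\le r_0$, for a large constant $r_0$.

Now $h\le a+\frac12$ everywhere. Each of the matched blocks contains a position where $h\ge a-y-\frac32$. The eigenvalue preceding that position is at least as high and lies within distance $y+2$. If $K>y+2$, one eigenvalue arises in this way from at most three blocks.

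Hence at least $ce^{sy}$ labels $j\in[0,n)$ satisfy $h_j\ge\max h-y-2$. For each of them, $\max_{k\le n}(S_{j+k}-S_j)\le y+2+2r_0$. Taking the expectation of their number gives $\liminf nF_n(y+2+2r_0)\ge ce^{sy}$. ∎

## V. Barriers at a fixed height and the termination point

**Order of magnitude.** By (3), (8) and (9),
$$n\int_{-\infty}^0F_n\to\kappa. \tag{22}$$
Fix $b$ and $R$ as in Lemma 6(a). By (22) and monotonicity in $n$, there is a $\delta\in(0,b)$ with $F_R^\infty(-\delta)>0$. Inequality (12) with $u=0$ gives, eventually,
$$F_n(-\delta)\ge F_R(-\delta)\,\mathcal F_n(0,-b)\ge c/n.$$
On the other hand, (22) gives $F_n(-\delta/2)\le C/n$. Log-concavity now implies that, eventually,
$$c\le nF_n(y)\le Ce^{Cy}\qquad\text{for all }y\ge0. \tag{23}$$

**Three monotonicities.** Fix $b>0$ and $y\ge0$, and factor
$$\frac{F_n(y-b)}{F_n(y)}=\operatorname{Near}_n(y)\operatorname{Far}_n(y),$$
where
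$$\operatorname{Near}_n(y)=\frac{F_n(y-b)}{\mathcal F_n(y,y-b)},\qquad \operatorname{Far}_n(y)=\frac{\mathcal F_n(y,y-b)}{F_n(y)}.$$
The denominators are positive for the values of $R$ chosen below. Write $(y,y')_n$ for the barrier defining $\mathcal F_n(y,y')$, extended by $+\infty$ after $n$. Inequality (12) has three consequences.

1. The ratio $F_n(y-b)/F_n(y)$ is nonincreasing in $n$. Take $\mathbf b=(y-b,y-b)_{n+1}$, $\mathbf b'=(y-b,y-b)_n$ and $u=b$.
2. The factor $\operatorname{Far}_n(y)$ is nondecreasing in $y$. Take $\mathbf b=(y,y-b)_n$, $\mathbf b'=(y,y)_n$ and any $u\ge0$.
3. The factor $\operatorname{Near}_n(y)$ is nondecreasing in $n$, and so is at least $F_R(y-b)$. Take $\mathbf b=(y-b,y-b)_n$, $\mathbf b'=(y,y-b)_{n+1}$ and $u=0$.

**The ratio limit for Sine$_\beta$.** By property 1, the limit
$$r(y)=\lim_{n\to\infty}\frac{F_n^\infty(y)}{F_n^\infty(0)}$$
exists for every real $y$. It is nondecreasing and log-concave. By the bounds above it is finite, and $r(-\delta)>0$. The slope of $\log r$ decreases to a limit $\lambda$ at $+\infty$. Lemma 6(b) and (23) give $\lambda\ge s$.

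For the reverse inequality, fix $b,\varepsilon>0$. For $b_1\ge b$, log-concavity gives
$$\frac{\mathcal F_n(0,-b)}{F_n(0)}\ge\Big(\frac{\mathcal F_n(0,-b_1)}{F_n(0)}\Big)^{b/b_1}.$$
Take $b_1$ large, and let $R$ be given by Lemma 6(a) for $b_1$. By (23) and property 2, in every mesoscopic limit
$$\liminf\operatorname{Far}_n(y)\ge e^{-(s+\varepsilon)b},\qquad y\ge0. \tag{24}$$

For $y'\ge y$, properties 2 and 3 give
$$\operatorname{Far}^\infty_n(y)\le\frac{F_n^\infty(y'-b)}{F_n^\infty(y')\,F_R^\infty(y'-b)}.$$
Let $n\to\infty$ and then $y'\to\infty$. We find
$$\limsup_{n\to\infty}\operatorname{Far}^\infty_n(y)\le e^{-\lambda b}. \tag{25}$$
Comparing (24) with (25) and letting $\varepsilon\to0$ proves $\lambda=s$.

**The ratio limit in general.** Keep $b,\varepsilon,R$ as above and fix $m>R$. Properties 1 and 3, with convergence to Sine$_\beta$ at fixed $m$, give
$$\limsup\frac{F_n(y-b)}{F_n(y)}\le\frac{F_m^\infty(y-b)}{F_m^\infty(y)},$$
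$$\liminf\operatorname{Near}_n(y)\ge\frac{F_m^\infty(y-b)}{F_m^\infty(y)\operatorname{Far}_m^\infty(y)}.$$
Let $m\to\infty$ and use (24) and (25). All limit points of $F_n(y-b)/F_n(y)$ lie between $e^{-\varepsilon b}r(y-b)/r(y)$ and $r(y-b)/r(y)$. Let $\varepsilon\to0$, and take $y=0$ or $y=b$. We conclude that
$$F_n(y)/F_n(0)\to r(y)\qquad\text{for every real }y. \tag{26}$$

**Proof of (ii) and (iv).** For $y<0$, property 1 gives $r(y)\le F_1^\infty(y)/F_1^\infty(0)$. Choose $y_0<0$ with $r(y_0)<\frac12$. By (26) and log-concavity, eventually $F_n(y)/F_n(0)\le2^{-y/y_0}$ for all $y\le y_0$. Dominated convergence in (22) now yields
$$nF_n(y)\to F(y):=\frac{\kappa\,r(y)}{\int_{-\infty}^0r}.$$

The slope of $\log F$ is at least $s$ wherever $F>0$, and it tends to $s$ at $+\infty$. Thus $\kappa=\int_{-\infty}^0F\le F(0)/s$, which says that $F(0)\ge2$. This proves (5).

Passing to the limit in (9) proves (4) when $L+y$ is an integer. Monotonicity in $L$ gives the general case. By reversibility of the gaps, the probability that $n$ is a record is $F_n(0)$, which proves (iv). ∎

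**Proof of (iii).** We have
$$L\,\mathbb Ee^{-st\,\delta\mathcal N_m}=st\int_0^\infty e^{-sty}\,L\,\mathbb P(\delta\mathcal N_m\le y)\,dy.$$
By (4) and (5), $U_\beta(y)\ge ce^{sy}$. For $0<t\le1$, Fatou's lemma therefore shows that both sides of (6) are infinite in the limit.

For $t>1$ choose $s'\in(s,st)$, and then $y_1\ge0$ with $r(y_1+1)/r(y_1)<e^{s'}$. By (23), (26) and log-concavity, eventually $nF_n(y)\le C_te^{s'y}$ for all $y\ge0$. The argument leading to (9), applied to the first $\lfloor L\rfloor$ points only, gives
$$L\,\mathbb P(\delta\mathcal N_m\le y)\le L\int_{-\infty}^yF_{\lfloor L\rfloor}\le C_te^{s'y}.$$
Dominated convergence proves (6) with a finite limit. ∎
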